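# Penalized probability plots for cure models: a corrected asymptotic representation with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under insufficient follow-up, estimating a cure rate requires extrapolation beyond the support of the censoring distribution. Beirlant, Bladt and Van Keilegom extrapolate by penalized least squares on Pareto, Weibull and log-normal probability plots. Their main theorem gives a joint Gaussian representation for the fitted slope and the fitted susceptible proportion. We show that this theorem is false as stated: if the fitted proportion has the stated limit, then the slope diverges. We then prove a corrected theorem for all three plots, under the same conditions on the censoring, the sample fraction and the penalty. The limit of the fitted proportion is confirmed, but its rate and limit law change. The proof rests on one martingale lemma and one second-order Taylor expansion.

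## 1. Introduction

In a cure model only a proportion $p$ of the subjects can experience the event of interest. The last value of the product-limit estimator [11] estimates $p$ consistently when follow-up is sufficient [13]. Otherwise it converges to a smaller number $p_0$, the probability of an event before the endpoint of the censoring distribution.

Extreme value corrections of this estimator were given in [8] for the Fréchet domain and in [7] for the Gumbel domain. Beirlant, Bladt and Van Keilegom [3] use all of the top $k$ observations. They choose the proportion that makes a probability plot most nearly linear, subject to a quadratic penalty. Their Theorem 1 is an asymptotic representation of this estimator and of the fitted slope. We know of no other proof of that theorem, and of no earlier correction.

**The theorem cannot be proved as printed, because its two components contradict each other.** This is shown in Proposition 1 below. In its place we prove Theorem 2, which gives the joint limit law of the same estimators for the same range of $k$. It also contains corrected versions of the linear term and of the variance and correlation statements of [3].

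The argument in [3] expands two estimating equations and inverts a $2\times2$ matrix. It also uses Gaussian approximations of the product-limit and tail quantile processes, and a bound on Brownian increments. We need none of these steps. The slope is removed by an orthogonal projection and the plot is expanded once. The part of this expansion orthogonal to the regressor determines the proportion, and the part along the regressor determines the slope.

The tools are classical. Eliminating a linear parameter is the variable projection method of [10]. The martingale treatment of censored data goes back to [1, 9], and locating a minimizer by rescaling its criterion is standard, see for instance [12]. The closest results to our Lemma 4 are the limit theorems for tail product-limit estimators in [5, 6]. Their basic setting is heavy-tailed, with a positive limiting fraction of uncensored extremes, whereas here that fraction tends to zero.

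Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Cure rate estimation based on probability plots

### 2.1. The model and the loss function

The survival time $T$ has subdistribution function $F=pF_0$, and the censoring time $C$ is independent of $T$ with distribution function $G$. We observe $n$ independent copies of $Z=\min(T,C)$ and $\delta=\mathbf 1_{\{T\le C\}}$. Put $\bar H=1-H=(1-F)(1-G)$, and let $U_H(t)$ be the $(1-1/t)$-quantile of $H$. With order statistics $Z_{1,n}\le\dots\le Z_{n,n}$ and product-limit estimator $\hat F_n$, write
$$p_n=\hat F_n(Z_{n,n}),\qquad p_{k,n}=\hat F_n(Z_{n-k,n}).$$

Each plot is given by a function $s$ on $(0,1)$. We set $w=-s'>0$.

| Plot | $s(t)$ | $w(t)$ | $tw'(t)/w(t)$ |
|---|---|---|---|
| Pareto | $-\log t$ | $1/t$ | $-1$ |
| Weibull | $\log(-\log t)$ | $1/\{t\log(1/t)\}$ | $-1+1/\log(1/t)$ |
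| log-normal | $\Phi^{-1}(1-t)$ | $1/\Phi'(s)$ | $-s\{1-\Phi(s)\}/\Phi'(s)$ |

In each case $w$ decreases on $(0,1/e)$, and as $t\downarrow0$,
$$w(t)\to\infty,\qquad \frac{tw'(t)}{w(t)}\to-1,\qquad \frac{w(zt)}{w(t)}\to\frac1z\quad\text{locally uniformly in }z>0. \tag{2.1}$$
For the log-normal plot the second limit is Mills' ratio. The third limit follows from the second by integration.

For $j=1,\dots,k$ and a candidate proportion $q\in(p_n,1]$, let
$$x_j=\log\frac{Z_{n-j+1,n}}{Z_{n-k,n}},\qquad y_j=\hat F_n(Z_{n-j+1,n})-p_{k,n},$$
$$D_j(q)=s\Big(1-\frac{p_{k,n}+y_j}{q}\Big)-s\Big(1-\frac{p_{k,n}}q\Big).$$
The restriction $q>p_n$ is needed for $D_1(q)$ to be defined. The estimator $(\hat\beta,\hat p)$ is any measurable minimizer of
$$\frac1k\sum_{j=1}^k\{D_j(q)-\beta x_j\}^2+\lambda(q-p_n)^2. \tag{2.2}$$
The factor $1/k$ appears in the estimating equations [3, (A.1)–(A.2)], from which the theorem there is derived, but not in the displayed loss [3, (2.9)]. Proposition 1 covers both conventions, and Theorem 2(iv) shows the effect of omitting the factor.

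### 2.2. Eliminating the slope

Identify a vector in $\mathbb R^k$ with the step function equal to its $j$-th entry on $((j-1)/k,j/k]$. Inner products and norms are those of $L^2(0,1)$. Let $\Pi_n$ be the projection onto the orthogonal complement of $x$. For given $q$, the best slope and the remaining loss are
$$\beta(q)=\frac{\langle D(q),x\rangle}{\|x\|^2},\qquad Q(q)=\|\Pi_nD(q)\|^2+\lambda(q-p_n)^2 .$$
Thus $\hat p$ minimizes $Q$, and $\hat\beta=\beta(\hat p)$.

To each $q$ we attach
$$d=q-p_{k,n},\qquad t=d/q,\qquad c(q)=w(t)/q .$$
Then $q-p_n=d-y_1$, and
$$D_j(q)=\int_0^{y_j/q}w(t-z)\,dz. \tag{2.3}$$

## 3. Asymptotic theory

The endpoint $\tau_c$ of $G$ is fixed, and $\gamma_c<0$ is the extreme value index of $G$. Write $a=-\gamma_c$ and $p_0=F(\tau_c)<p$. We assume throughout:

**(A)** $F$ and $G$ are continuous and vanish at $0$. In a left neighbourhood of $\tau_c$, we have $1-G(z)=(\tau_c-z)^{1/a}$, and $F$ has a Lipschitz density with $f:=F'(\tau_c)>0$.

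**(B)** $k/n\to0$, $\;k\,n^{\gamma_c/(1-\gamma_c)}\to\infty$, and $\lambda=C_\lambda(k/n)^{-2\gamma_c}$ with $C_\lambda>0$.

The conditions on $G$, $k$ and $\lambda$ are those of [3], where $k/n\to0$ is imposed in the proof. There $F_0$ is described by expansions at infinity, which do not constrain it near $\tau_c$. The proof in [3] uses the expansion near $\tau_c$ without its error term, that is,
$$s(1-F_0(z))=C_*+\beta_*\log z+D_*z^{-\nu_*},\qquad \beta_*-D_*\nu_*\tau_c^{-\nu_*}\ne0. \tag{3.1}$$
Our condition on the density is weaker than (3.1). We assume nothing about the tail of $F_0$.

Put
$$\varepsilon=(k/n)^a,\qquad r=(k\varepsilon)^{-1/2}.$$
Condition (B) says that $\varepsilon\to0$, $r\to0$ and $\lambda=C_\lambda\varepsilon^2$. Note that $k^{-1/2}=o(r)$. We also write
$$m(u)=1-u^a,\qquad h(t)=\int_1^tz^{-a}dz,$$
$$\kappa=\frac f{(1-p_0)^{a}},\qquad b=\frac{a\kappa}{1-p_0},\qquad M=\frac{\tau_cf}{\kappa\|m\|^2}.$$
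In the notation of [3], $M=M(\tau_c)$ and $b=-B_v$.

Let $\Lambda=-\log(1-F)$. Let $\mathbf Z$ be a centred Gaussian process with independent increments and variance function $v(z)=\int_0^zd\Lambda/\bar H$. With $u_j=j/(k+1)$, set
$$T_{k,n}=\frac{1-p_0}{k\sqrt n}\sum_{j=1}^km(u_j)\Big[\mathbf Z\Big(U_H\Big(\frac{n+1}j\Big)\Big)-\mathbf Z\Big(U_H\Big(\frac{n+1}{k+1}\Big)\Big)\Big],$$
$$\sigma_k^2=\frac1{k^2}\sum_{i,j=1}^km(u_i)m(u_j)\,h\Big(\frac1{u_i\vee u_j}\Big).$$
Theorem 1 of [3] asserts that, for certain finite constants $c_1,c_2,c_3$,
$$\begin{pmatrix}\hat\beta-c_1\\ \hat p-p_0\end{pmatrix}\overset d=\begin{pmatrix}c_2\,\varepsilon^{-1}T_{k,n}+c_3\\ (1-p_0)M\,n^{-1/2}\mathbf Z(U_H(n))\end{pmatrix}(1+o_p(1)). \tag{3.2}$$
Both Gaussian terms tend to zero in probability, as Theorem 2(iii) confirms. So (3.2) implies that $\hat p\to_p p_0$ and $\hat\beta=O_p(1)$. These two conclusions are incompatible.

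**Proposition 1.** *If $\tilde p>p_n$ and $\tilde p\to_p p_0$, then $\beta(\tilde p)\to_p\infty$. Hence (3.2) fails for each of the three plots, with or without the factor $1/k$ in (2.2).*

A concrete counterexample within the hypotheses of [3] is the Pareto plot with $F_0(z)=1-1/z$ for $z\ge1$, $G$ uniform on $(1,2)$, and $k=\lfloor n^{2/3}\rfloor$.

To state the correct result, let
$$\psi_n(d)=w(d)\,(r+\varepsilon/d).$$
This function decreases on $(0,1/e)$, is unbounded near $0$, and tends pointwise to $0$ as $n\to\infty$. For large $n$ it therefore has a unique fixed point $d_n\in(0,1/e)$, and $d_n\to0$. Put $e_n=r+\varepsilon/d_n$. Then
$$\varepsilon+r\le e_n=d_n/w(d_n)=o(d_n). \tag{3.3}$$
Every subsequence has a further subsequence along which $r/e_n$ converges to some $\theta\in[0,1]$. Part (i) below thus covers all sequences $k$ allowed by (B).

With $B$ a standard Brownian motion, define the following elements of $L^2(0,1)$:
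$$\xi(u)=(1-p_0)\sqrt b\,B(h(1/u)),\qquad \eta=\tfrac12\kappa^2m^2,\qquad \zeta_z=\theta\xi+(1-\theta)\eta/z\quad(z>0).$$
Let $\Pi$ be the projection onto the orthogonal complement of $m$, and let
$$J(z)=z^{-2}\|\Pi\zeta_z\|^2+C_\lambda z^2 .$$

**Theorem 2 (Asymptotic representation).** *Under (A) and (B), a minimizer of (2.2) exists with probability tending to one, and the following hold.*

*(i) Suppose that $r/e_n\to\theta$. Almost surely $J$ has a unique minimizer $V\in(0,\infty)$, and*
$$\left(\frac{\hat p-p_0}{d_n},\ \ \frac{\hat\beta}{w(d_n)},\ \ \frac1{e_n}\Big\{\frac{\hat\beta}{c(\hat p)}-\tau_cf\Big\}\right)\ \to_d\ \left(V,\ \ \frac{\tau_cf}V,\ \ M\langle\zeta_V,m\rangle\right).$$

*(ii) For every fixed $q\in(p_0,1]$,*
$$\beta(q)=\frac{w(1-p_0/q)}q\,\{\tau_cf+M\,rN_n\}+O_p(\varepsilon),$$
*where $N_n\to_d\langle\xi,m\rangle\sim N(0,b(1-p_0)^2\sigma^2)$ and $\sigma^2=\int_0^1\{1-u^a/(1+a)\}^2u^a\,du$.*

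*(iii) The centred Gaussian variables $\varepsilon^{-1}T_{k,n}$ and $n^{-1/2}\mathbf Z(U_H(n))$ have correlation tending to zero. Moreover $\sigma_k^2\to\sigma^2$, and*
$$\operatorname{Var}(\varepsilon^{-1}T_{k,n})\sim r^2\,b(1-p_0)^2\sigma_k^2,\qquad \operatorname{Var}\mathbf Z(U_H(n))\sim\begin{cases}b\,h(n),&a\le1,\\ v(\tau_c)<\infty,&a>1.\end{cases}$$

*(iv) If the factor $1/k$ is omitted from (2.2), then $1/(\hat p-p_0)=O_p(1)$. In that case $\hat p$ does not converge to $p_0$.*

**Remark 3.** We compare the theorem with the statement in [3].

1. The error in [3] arises in the use of the decomposition [3, (3.3)]. The function $s$ is linearized at $1-F_0(z)$, and the term $-F_0(z)(p-p_0)/p_0$ is treated as a small increment. As $z\uparrow\tau_c$, that term tends to $-(1-F_0(\tau_c))$. It therefore moves the argument of $s$ to the singularity at $0$.

2. The conclusion $\hat p\to_p p_0$ is correct for the loss (2.2). Since $V>0$, the estimator approaches $p_0$ from above. The two extreme cases are explicit:
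$$V=(\|\Pi\xi\|^2/C_\lambda)^{1/4}\ \text{ if }\theta=1,\qquad V=(2\|\Pi\eta\|^2/C_\lambda)^{1/6}\ \text{ if }\theta=0.$$

3. For the Pareto plot, $d_n\asymp r^{1/2}+\varepsilon^{1/3}$. We have $\theta=1$ when $k^3\varepsilon^7\to0$, and $\theta=0$ when $k^3\varepsilon^7\to\infty$. Under uniform censoring the smallest order of $d_n$ is $n^{-1/10}$.

4. The Gaussian term $M\varepsilon^{-1}T_{k,n}$ of [3] survives in two places, since $(r\varepsilon)^{-1}T_{k,n}\to_d\langle\xi,m\rangle$ by (iii). It describes the fluctuation of the normalized slope in (i) when $\theta=1$, and that of the slope at a fixed proportion in (ii). Under (3.1), the limit in (ii) at the true value $q=p$ is $\beta_*-D_*\nu_*\tau_c^{-\nu_*}$, the centring used in [3].

5. Part (iii) is the final assertion of Theorem 1 in [3], with two constants repaired. The constant $B_v$ is negative and must be replaced by $-B_v$. The variance of $\mathbf Z(U_H(n))$ given there lacks a constant factor.

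## 4. Conclusion

With a fixed censoring endpoint, the penalty draws the fitted proportion towards a point at which the probability plot is singular. The balance between the penalty and this singularity gives the rate $d_n$, and it forces the slope to diverge. The fitted slope is therefore not a consistent estimator of the tail parameter in this regime.

We have not treated a fixed sample fraction $k/n$, an endpoint $\tau_c$ growing with $n$, or the peaks-over-threshold estimators. In particular, our results do not contradict the numerical findings of [3].

## Appendix A: Proofs

### A.1. The product-limit estimator at the top observations

**Lemma 4.** *We have $y_1=O_p(\varepsilon)$ and $p_{k,n}-p_0=O_p(\varepsilon+k^{-1/2})$. In $L^2(0,1)$,*
$$\tau_cf\,x/\varepsilon\to_p\kappa m,\qquad y=\tau_cf\,x+\varepsilon\{r\xi_n+O_p(\varepsilon+k^{-1/2})\},\qquad \xi_n\to_d\xi .$$
*In particular, $y/\varepsilon\to_p\kappa m$.*

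*Proof.* Write $Z_{(i)}=Z_{n-i+1,n}$, with indicator $\delta_{(i)}$, and put $Z_{(n+1)}=0$. Let $\ell_i=\Lambda(Z_{(i)})-\Lambda(Z_{(i+1)})$. For deterministic weights $\phi$, consider
$$I(\phi)=\sum_{i=1}^n\phi(i)\,(\delta_{(i)}-i\ell_i).$$
This is the integral of $\phi(Y)$ with respect to the counting process martingale $N-\int Y\,d\Lambda$, where $N$ counts the observed events and $Y$ is the number at risk. We use two textbook facts about it.

- The isometry [2, Sections II.3–II.4] gives $\mathbb E\,I(\phi)^2=\sum_i\phi(i)^2\,\mathbb E\delta_{(i)}$.
- By Rebolledo's theorem ([14]; [2, Theorem II.5.1]), if $\max_i|\phi_n(i)|\to0$ and $\sum_i\phi_n(i)^2\,i\ell_i$ converges in probability to a constant $\Sigma$, then $I(\phi_n)\to_dN(0,\Sigma)$.

Below, $K$ denotes a constant that may change from line to line.

*Order statistics.* Near $\tau_c$ the censoring hazard is $1/\{a(\tau_c-z)\}$, and $\Lambda'(\tau_c)=f/(1-p_0)$. Hence, as $z\uparrow\tau_c$,
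$$\tau_c-z\sim\Big(\frac{\bar H(z)}{1-p_0}\Big)^a,\qquad \rho(z):=\Pr(\delta=1\mid Z=z)=\frac{\Lambda'(z)}{\Lambda'(z)+1/\{a(\tau_c-z)\}}\sim b\,\bar H(z)^a. \tag{A.1}$$
In particular $\rho\le K\bar H^a$ on $[0,\tau_c)$.

The variables $U_i=\bar H(Z_{(i)})$ are uniform order statistics, so $\mathbb EU_i^l\le(li/n)^l$ for integers $l\ge1$. Jensen's inequality with $l\ge a$ gives
$$\mathbb E\delta_{(i)}=\mathbb E\rho(Z_{(i)})\le K(i/n)^a. \tag{A.2}$$
By Chebyshev's inequality and monotonicity in $i$, we have $\max_{i\le k+1}|nU_i-i|/k\to_p0$. With (A.1), this yields $\tau_c-Z_{(k+1)}=O_p(\varepsilon)$ and $\tau_cfx/\varepsilon\to_p\kappa m$ uniformly. Since $z\Lambda'(z)$ is Lipschitz near $\tau_c$, we get, uniformly in $j\le k$,
$$\sum_{i=j}^k\ell_i=\int_{Z_{(k+1)}}^{Z_{(j)}}z\Lambda'(z)\,d\log z=\frac{\tau_cf}{1-p_0}\,x_j+O_p(\varepsilon^2). \tag{A.3}$$
Thus the measure $\mu_n$ with mass $\ell_i/\varepsilon$ at $i/k$, $i\le k$, converges weakly in probability to $bu^{a-1}du$ on $[0,1]$.

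*The noise.* Let $W_n$ have entries $(\varepsilon r)^{-1}\sum_{i=j}^k(\delta_{(i)}/i-\ell_i)$, $j=1,\dots,k$. For $g\in L^2(0,1)$ put $\bar g(u)=u^{-1}\int_0^ug$. Changing the order of summation gives
$$\langle W_n,g\rangle=r\sum_{i=1}^k\bar g(i/k)\,(\delta_{(i)}-i\ell_i).$$
Likewise, since $h(1/u)=\int_u^1z^{a-2}dz$, Fubini's theorem gives $\mathbb E\|\xi\|^2<\infty$ and
$$\operatorname{Var}\langle\xi,g\rangle=(1-p_0)^2\,b\int_0^1\bar g(u)^2u^a\,du. \tag{A.4}$$
For $g$ continuous on $[0,1]$,
$$r^2\sum_{i=1}^k\bar g(i/k)^2\,i\ell_i=\int\bar g(u)^2u\,d\mu_n(u)\to_pb\int_0^1\bar g(u)^2u^a\,du .$$
So $(1-p_0)\langle W_n,g\rangle\to_d\langle\xi,g\rangle$ by Rebolledo's theorem. By linearity this holds jointly for finitely many $g$.

Now take the orthonormal basis $g_0=1$, $g_l(u)=\sqrt2\cos(\pi lu)$, and let $\alpha=\min(a,1)/2$. For $l\ge1$,
$$\bar g_l(u)^2\le2\min\{1,(lu)^{-2}\}\le2(lu)^{-1-\alpha}.$$
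The isometry and (A.2) then give
$$\mathbb E\langle W_n,g_l\rangle^2\le Kl^{-1-\alpha}\,\frac1k\sum_{i=1}^k(i/k)^{a-1-\alpha}\le Kl^{-1-\alpha}.$$
This bound is summable in $l$ and free of $n$. Hence $W_n$ is approximated in mean square by its finite expansions in this basis, uniformly in $n$. It follows that $(1-p_0)W_n\to_d\xi$ in $L^2(0,1)$ [4, Theorem 3.2].

*The product.* We have $1-p_{k,n}=\prod_{i>k}(1-\delta_{(i)}/i)$ and $\sum_{i>k}i^{-2}\le1/k$. The isometry with $\phi(i)=\mathbf 1_{\{i>k\}}/i$ therefore gives
$$-\log(1-p_{k,n})=\sum_{i>k}\delta_{(i)}/i+O(1/k)=\Lambda(Z_{(k+1)})+O_p(k^{-1/2}).$$
This proves the claim about $p_{k,n}$.

Next let $S_j=\sum_{i=j}^k\delta_{(i)}/i$. Then $S_1=O_p(\varepsilon)$ by (A.2), and
$$S_j-\tfrac12S_j^2\ \le\ 1-\prod_{i=j}^k\Big(1-\frac{\delta_{(i)}}i\Big)=\frac{y_j}{1-p_{k,n}}\ \le\ S_j .$$
So $y_1=O_p(\varepsilon)$ and, by (A.3),
$$y=(1-p_{k,n})\Big\{\frac{\tau_cf}{1-p_0}\,x+\varepsilon rW_n\Big\}+O_p(\varepsilon^2).$$
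The lemma follows with $\xi_n=(1-p_{k,n})W_n$. ∎

### A.2. Proof of Proposition 1

At $q=\tilde p$ we have $t\to_p0$ by Lemma 4, so $c(\tilde p)\to_p\infty$. When $t<1/e$, (2.3) and the monotonicity of $w$ give $D_j(\tilde p)\ge c(\tilde p)y_j$. Since $x_j\ge0$,
$$\beta(\tilde p)\ge c(\tilde p)\,\frac{\langle y,x\rangle}{\|x\|^2}.$$
The last ratio tends to $\tau_cf>0$ by Lemma 4, so $\beta(\tilde p)\to_p\infty$. Finally, $\hat\beta=\beta(\hat p)$ whatever weight the penalty has. ∎

### A.3. Proof of Theorem 2

By Lemma 4, with probability tending to one we have $0<p_{k,n}<p_n<1$, $x_k>0$ and $y_k<y_1$. On this event, as $q\downarrow p_n$, the entry $D_1(q)$ tends to infinity while $D_k(q)$ stays bounded. Hence $\|\Pi_nD(q)\|\to\infty$, and a minimizer exists by continuity.

*Proof of (i).* It suffices to show that every subsequence has a further subsequence along which the claim holds. The vector consisting of $x/\varepsilon$, $y/\varepsilon$, $\xi_n$, $\hat p$ and the normalized sizes of the $O_p$ terms in Lemma 4 is tight. It therefore has weakly convergent subsequences, and these have almost surely convergent versions [4, Theorems 5.1 and 6.7].

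We may thus assume that Lemma 4 holds almost surely, with ordinary limits and $O$ terms, and argue at a fixed outcome. In operator norm we then have
$$\Pi_n\to\Pi,\qquad \varepsilon\langle\,\cdot\,,x\rangle/\|x\|^2\to M\langle\,\cdot\,,m\rangle. \tag{A.5}$$
The variance in (A.4) is positive for every $g\ne0$. Taking $g$ orthogonal to $m$ and $m^2$ shows that $\xi$ almost surely lies outside their span. So we may also assume that $\Pi\xi$ and $\Pi\eta$ are linearly independent.

**Step 1: expansion of the plot.** Consider any sequence of candidates $q$ with $d\to0$ and $\varepsilon/d\to0$. Then $q\to p_0$, and $c(q)\sim w(d)$ by (2.1). Since $y_1/d\to0$, Taylor's formula in (2.3) and (2.1) give, uniformly in $j$,
$$D_j(q)=c(q)\Big\{y_j+(1+o(1))\frac{y_j^2}{2d}\Big\}.$$
The functions $y/\varepsilon$ are uniformly bounded and converge to $\kappa m$, so $y^2/(2\varepsilon^2)\to\eta$ in $L^2$. By Lemma 4,
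$$\frac{D(q)}{c(q)}=\tau_cf\,x+\varepsilon\Big\{r\xi+\frac\varepsilon d\,\eta+o\Big(r+\frac\varepsilon d\Big)\Big\}. \tag{A.6}$$
The projection $\Pi_n$ removes the first term. By (A.5) and linear independence,
$$\|\Pi_nD(q)\|\asymp\varepsilon\,\psi_n(d). \tag{A.7}$$

Suppose now that $d/d_n\to z\in(0,\infty)$. The expression in braces in (A.6) equals $e_n\{\zeta_z+o(1)\}$. Also $c(q)e_n\sim d_n/z$ and $q-p_n\sim zd_n$, by (2.1) and (3.3). Applying the two maps in (A.5) to (A.6) gives
$$\frac{Q(q)}{(\varepsilon d_n)^2}\to J(z),\qquad \frac1{e_n}\Big\{\frac{\beta(q)}{c(q)}-\tau_cf\Big\}\to M\langle\zeta_z,m\rangle,\qquad \frac{\beta(q)}{w(d_n)}\to\frac{\tau_cf}z. \tag{A.8}$$

**Step 2: candidates too close to $p_n$ give a curved plot.** We show that $d\to0$ and $\|\Pi_nD(q)\|=O(\varepsilon)$ together imply $\varepsilon/d\to0$.

Otherwise $d/\varepsilon\to L<\infty$ along a subsequence. Here $L\ge\kappa$, because $d>y_j$ for all $j$. Passing to a further subsequence, we may assume that $x/\varepsilon$ and $y/\varepsilon$ converge almost everywhere. By (2.3) and (2.1),
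$$\frac{D(q)}{tw(t)}=\int_0^{y/d}\frac{w(t(1-z))}{w(t)}\,dz\ \to\ -\log(1-\kappa m/L)\quad\text{a.e.}$$
On the other hand $t\asymp\varepsilon$, so $\varepsilon=o(tw(t))$. Hence
$$\frac{D(q)-\beta(q)x}{tw(t)}=\frac{\Pi_nD(q)}{tw(t)}\to0$$
in $L^2$, and almost everywhere along a subsequence. It follows that $-\log(1-\kappa m/L)$ is a constant multiple of $m$. This contradicts the strict convexity of $-\log$.

**Step 3: location of the minimizer.** Let $\hat d=\hat p-p_{k,n}$. Comparison with the candidate $p_{k,n}+d_n$ gives $Q(\hat p)=O(\varepsilon^2d_n^2)$, by (A.8). The penalty term then yields $\hat d\le y_1+O(d_n)=O(d_n)$.

Step 2 now applies to $\hat p$, so (A.7) holds at $\hat p$ and gives $\psi_n(\hat d)=O(d_n)$. For fixed $z\in(0,1)$, the inequality $\hat d\le zd_n$ implies
$$\psi_n(\hat d)\ge w(zd_n)e_n\sim d_n/z .$$
Taking $z$ small shows that $\hat d/d_n$ stays in a compact subset of $(0,\infty)$.

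For every $z>0$ we have $Q(\hat p)\le Q(p_{k,n}+zd_n)$ for large $n$. So by (A.8), every limit point of $\hat d/d_n$ minimizes $J$. Step 4 shows that the minimizer $V$ is unique, whence $\hat d/d_n\to V$. Since $p_{k,n}-p_0=o(d_n)$, part (i) then follows from (A.8).

**Step 4: uniqueness.** For $\theta=0$, differentiating $J$ gives the unique minimizer in Remark 3. For $\theta>0$, write
$$J(z)=\theta^2Xz^{-2}+R(z),\qquad X=\|\Pi\xi\|^2,$$
where $R$ depends on $\xi$ only through $\langle\Pi\xi,\Pi\eta\rangle$. Condition on this inner product, so that $R$ is fixed.

We use the standard monotonicity argument for minimizers, as in [15]. Let $z$ and $z'$ be minimizers for values $X<X'$. Adding the two optimality inequalities gives $(X'-X)(z'^{-2}-z^{-2})\le0$, so $z\le z'$. The intervals spanned by the minimizers for different values of $X$ thus have disjoint interiors. Hence only countably many values of $X$ admit two minimizers.

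It remains to see that the conditional law of $X$ has no atoms. Conditionally, $\Pi\xi$ is Gaussian. It is not constant, because by (A.4) $\Pi\xi$ is not confined to a line. Splitting off an eigendirection of its conditional covariance writes $X$ as the square of a non-degenerate normal variable plus an independent term. Such a sum has no atoms, which completes the proof of (i).

*Proof of (ii).* For fixed $q>p_0$, we have $t\to_p1-p_0/q\in(0,1)$, where $w$ is smooth. So (2.3) and Lemma 4 give
$$c(q)=\frac{w(1-p_0/q)}q+O_p(\varepsilon+k^{-1/2}),\qquad \frac{D(q)}{c(q)}=\tau_cf\,x+\varepsilon\{r\xi_n+O_p(\varepsilon+k^{-1/2})\}. \tag{A.9}$$
Apply the second map in (A.5) and use $k^{-1/2}=o(r)$. The limiting variance is (A.4) with $g=m$.

*Proof of (iii).* Since $d\Lambda=\rho\,dH/\bar H$ and $\bar H(U_H(t))=1/t$, (A.1) gives
$$\frac d{dt}\,v(U_H(t))=\rho(U_H(t))\sim b\,t^{-a}\qquad(t\to\infty).$$
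Integration yields the claim about $\operatorname{Var}\mathbf Z(U_H(n))=v(U_H(n))$. It also yields, uniformly in $j\le k$,
$$v\Big(U_H\Big(\frac{n+1}j\Big)\Big)-v\Big(U_H\Big(\frac{n+1}{k+1}\Big)\Big)\sim b\,(n/k)^{1-a}\,h(1/u_j). \tag{A.10}$$
By independence of the increments, $\operatorname{Var}(\sqrt n\,T_{k,n})\sim b(1-p_0)^2(n/k)^{1-a}\sigma_k^2$. This is the stated formula, because $(n/k)^{1-a}/(n\varepsilon^2)=r^2$.

Next,
$$\sigma_k^2=\int_0^1\Big(\frac1k\sum_{j:\,u_j\le u}m(u_j)\Big)^2u^{a-2}\,du .$$
Since $\#\{j:u_j\le u\}\le2ku$, dominated convergence gives $\sigma_k^2\to\sigma^2>0$. The same count gives $k^{-1}\sum_jh(1/u_j)\le2/a$. So by (A.10), the covariance of $\sqrt n\,T_{k,n}$ and $\mathbf Z(U_H(n))$ is $O((n/k)^{1-a})$.

Their squared correlation is therefore $O\{(n/k)^{1-a}/v(U_H(n))\}$. This is $O(k^{a-1})$ for $a<1$, $O(1/\log n)$ for $a=1$, and $O((k/n)^{a-1})$ for $a>1$. It tends to zero in each case.

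*Proof of (iv).* We argue at a fixed outcome, as in (i). Without the factor $1/k$, the estimator $\hat p$ minimizes
$$\|\Pi_nD(q)\|^2+(\lambda/k)(q-p_n)^2 .$$
By (A.9), the value at $q=1$ is $O(\varepsilon^2(r+\varepsilon)^2)$. If $\hat d\to0$ along a subsequence, Step 2 and (A.7) would give $\psi_n(\hat d)=O(r+\varepsilon)$. This is impossible, since $\psi_n(\hat d)\ge w(\hat d)(r+\varepsilon)$ and $w(\hat d)\to\infty$. Hence $\liminf(\hat p-p_0)>0$, which proves (iv). ∎
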